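\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\qua}{quad}
\DeclareMathOperator{\dhull}{dh}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\lip}{lip}

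\title{\bf Calculus of Quadratic Bundles and the Aubin Property\\ in Second-Order Variational Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. We prove chain and sum rules for Rockafellar's quadratic bundles of arbitrary prox-regular functions under the first-order qualification condition alone. The expected inclusion fails even for a convex $\cC^{1,1}$ function composed with a linear mapping. It becomes true after a correction of bounded rank, which accounts for degeneracy, and a convexification that acts on the determinants of the forms. No convexification is needed for Morse indices, or for definable data. The same determinants bound the second-order subdifferential. For twice epi-differentiable prox-regular functions, we deduce that a variational system has the Aubin property exactly when the determinants have one sign on the quadratic bundle, and we compute the exact Lipschitzian bound.\\[1ex]
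{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 49J45, 90C31}

\section{Introduction}

{\em Quadratic bundles} were introduced by Rockafellar \cite{roc,roc24} as the epigraphical limits of those second-order subderivatives that are generalized quadratic forms. Khanh, Mordukhovich, Phat, and Viet \cite{kmpv} proved that they are nonempty for prox-regular functions, and used them in \cite{kmpv2} to characterize variational convexity and tilt stability. Their motivation was to find a primal construction robust enough to support {\em calculus} and {\em stability theory}, as the second-order subdifferential does on the dual side.

Neither aim has been fully reached. The calculus in \cite{kmpv} consists of adding a $\cC^2$ function. The equivalent subspace-containing derivatives of Gfrerer and Outrata \cite{go22} also behave well under smooth transformations, but in their study of composite problems \cite{go26} a chain rule enters as an assumption. Even the dual chain rule of Mordukhovich and Rockafellar \cite{mr} requires a {\em second-order} qualification condition, which in nonlinear programming is linear independence of the active gradients. As for stability, quadratic bundles are shown in \cite{go26} to characterize the Aubin property of KKT mappings in two cases: when the bundle is a singleton, and at minimizers satisfying a necessary condition for variational sufficiency. For definable functions, Ouyang and Milzarek \cite{om} showed that negative inertia of Hessians propagates under metric regularity.

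Our first goal is a {\em chain rule} for $f_0+g\circ F$, with $g$ any prox-regular function, under the {\em first-order} qualification condition only. Multipliers need not be unique, and $g$ need not be twice epi-differentiable. Two new features appear, and examples show that neither can be omitted. Degeneracy adds to the expected form a nonnegative term of bounded rank. Oscillations of the second derivatives of $g$ force a convexification. Forms with different domains cannot usefully be averaged, so we attach to each form $q$ a polynomial $\chi_q$, its {\em reduced determinant}, and average the polynomials. For the bundle taken along shifts of $F$, the resulting rule is an equality of hulls. The convexification is unnecessary if one asks only for Morse indices, or if the data are definable.

Our second goal is to show that this convexification keeps the information needed for Lipschitzian stability. We estimate the second-order subdifferential by reduced determinants. It follows that the system $b\in G(x)+\partial f(x)$ has the Aubin property whenever $\chi_q(\nabla G(\bar x))$ has one sign on the quadratic bundle. The converse holds when solutions are isolated, which is automatic for twice epi-differentiable $f$. This extends the {\em coherent orientation} criterion for polyhedral sets \cite{rob,dr}, with no symmetry, monotonicity, or local optimality assumed.

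Several tools come from outside variational analysis. Averaging minors is the idea behind Ball's polyconvexity \cite{ball}, and the rule for Morse indices rests on \v Sver\'ak's quasiconvex functions \cite{sverak}. Proving a rule on almost every slice and then convexifying follows Clarke's treatment of generalized Jacobians \cite{clarke}. The link between the sign of the Jacobian and openness of a Lipschitz mapping is due to Reshetnyak \cite{resh}, \v Cernavski\u\i\ \cite{cer}, V\"ais\"al\"a \cite{vai}, and Martio and V\"ais\"al\"a \cite{mv}. We also use, and reprove, a theorem of Fusek \cite{fusek} on isolated zeros and one of Guerra and Tione \cite{gt} on constancy of the index.

Section~\ref{sec:prel} relates quadratic bundles to proximal mappings and states the classical results we need. Section~\ref{sec:det} introduces reduced determinants and proves two lemmas on limits. Section~\ref{sec:chain} contains the main result, Theorem~\ref{thm:chain}, with the sum rule and the counterexamples. Section~\ref{sec:aubin} treats the Aubin property. Section~\ref{sec:concl} records what remains open.

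\section{Preliminaries from Variational and Geometric Analysis}\label{sec:prel}

Our notation is that of \cite{rw}. Thus $\partial f$ and $\partial^\infty f$ are the limiting and horizon subdifferentials, $e_\lambda f$ is the Moreau envelope, $P_\lambda f$ is the proximal mapping, and $A^*$ is the transpose of $A$. Functions are proper and lower semicontinuous (l.s.c.). We call $f$ {\em prox-regular} at $\bar x$ for $\bar v\in\partial f(\bar x)$ if there are $\ve,r>0$ with
\begin{equation}\label{eq:prox}
f(x')\ge f(x)+\la v,x'-x\ra-\tfrac r2\|x'-x\|^2
\end{equation}
whenever $x,x'\in B(\bar x,\ve)$, $v\in\partial f(x)\cap B(\bar v,\ve)$, and $f(x)<f(\bar x)+\ve$.

For a symmetric matrix $Q$ put $q_Q(w):=\la w,Qw\ra$. A {\em generalized quadratic form}, or simply a {\em form}, is a function $q=\frac12q_Q+\delta_L$ with $L$ a linear subspace. Let the columns of $Z$ be an orthonormal basis of $L$. The form is {\em nondegenerate} if $Z^*QZ$ is invertible, and its {\em index} is the number of negative eigenvalues of $Z^*QZ$. The form $\delta_{\{0\}}$ counts as nondegenerate of index $0$.

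Let $\cG_r$ be the set of forms $q\ge-\frac r2\|\cdot\|^2$, with the topology of epi-convergence. If $\lambda>0$ and $\lambda r<1$, the proximal mapping $P_\lambda q$ of $q\in\cG_r$ is the matrix $W_q:=Z(I+\lambda Z^*QZ)^{-1}Z^*$, and
\begin{equation}\label{eq:W}
\gph\partial q=\big\{\big(W_qd,\lambda^{-1}(d-W_qd)\big)\;\big|\;d\in\R^n\big\},\qquad q(W_qd)=\tfrac1{2\lambda}\la W_qd,d-W_qd\ra .
\end{equation}
By \cite[Theorem~7.37]{rw}, applied to $q+\frac r2\|\cdot\|^2$, the mapping $q\mapsto W_q$ is a homeomorphism of $\cG_r$ onto the compact set of symmetric matrices with $0\preceq W\preceq(1-\lambda r)^{-1}I$. The form $q$ is nondegenerate of index $l$ exactly when $I-W_q$ is invertible with $l$ negative eigenvalues.

A function $f$ is {\em twice epi-differentiable} at $x$ for $v$ if the quotients
$$
f_t(w):=t^{-2}\big[f(x+tw)-f(x)-t\la v,w\ra\big]
$$
epi-converge as $t\downarrow0$. The limit is $\frac12d^2f(x|v)$. If it is a form, $f$ is {\em generalized twice differentiable} at $x$ for $v$. The {\em quadratic bundle} $\qua f(\bar x|\bar v)$ consists of the forms that are epi-limits of $\frac12d^2f(x_k|v_k)$ along such pairs with $(x_k,v_k,f(x_k))\to(\bar x,\bar v,f(\bar x))$.

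The next two lemmas are versions of results in \cite{pr96} and \cite[Theorem~5.8]{kmpv}. We include proofs because we need them with uniform constants.

\begin{Lemma}\label{lem:loc}
Let $g$ be prox-regular at $\bar z$ for every $y$ in a nonempty compact set $Y\subset\partial g(\bar z)$. There are $\ve,\rho>0$ such that, after $g$ is redefined as $\infty$ outside the closed ball of radius $2\ve$ around $\bar z$, we have
\begin{equation}\label{eq:gprox}
g(z')\ge g(z)+\la y,z'-z\ra-\tfrac\rho2\|z'-z\|^2\quad\text{for all }z'\text{ and all }(z,y)\in\Gamma,
\end{equation}
where $\Gamma:=\{(z,y)\in\gph\partial g\mid\|z-\bar z\|<\ve,\ g(z)<g(\bar z)+\ve,\ \dist(y,Y)<\ve\}$. If $0<\lambda<1/\rho$, the set $O:=\{z+\lambda y\mid(z,y)\in\Gamma\}$ is open, and
$$
z(\zeta):=P_\lambda g(\zeta),\qquad y(\zeta):=\lambda^{-1}\big(\zeta-z(\zeta)\big)
$$
define a bi-Lipschitz mapping of $O$ onto $\Gamma$. Moreover, $g(z(\cdot))$ is continuous on $O$.
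\end{Lemma}
\begin{proof}
A finite covering of $Y$ gives \eqref{eq:gprox}. This inequality shows that $P_\lambda g(z+\lambda y)=\{z\}$ for $(z,y)\in\Gamma$. Adding two copies of it shows that $P_\lambda g$ is Lipschitz on $O$ with constant $(1-\lambda\rho)^{-1}$.

Let $\zeta_k\to z+\lambda y\in O$ and $z_k\in P_\lambda g(\zeta_k)$. The sequence $\{z_k\}$ is bounded and its cluster points lie in $P_\lambda g(z+\lambda y)$, so $z_k\to z$. Continuity of $e_\lambda g$ gives $g(z_k)\to g(z)$. Since $(\zeta_k-z_k)/\lambda\in\partial g(z_k)$, we get $\zeta_k\in O$ for large $k$.
\end{proof}

\begin{Lemma}\label{lem:diff}
Suppose that $(x,v)$ satisfies \eqref{eq:prox} for all $x'\in\R^n$, that $\lambda r<1$, and that $P:=P_\lambda f$ is single-valued and Lipschitz near $\xi:=x+\lambda v$. Then $P$ is a gradient near $\xi$. It is differentiable at $\xi$ if and only if $f$ is generalized twice differentiable at $x$ for $v$, and then $\nabla P(\xi)=W_q$ for $q=\frac12d^2f(x|v)\in\cG_r$. If $f$ is merely twice epi-differentiable at $x$ for $v$, then $P$ is directionally differentiable at $\xi$.
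\end{Lemma}
\begin{proof}
Near $\xi$, the mapping $P$ is a continuous selection of subgradients of the convex function $\frac12\|\cdot\|^2-\lambda e_\lambda f$, so it is its gradient. We have $f_t\ge-\frac r2\|\cdot\|^2$ and $e_\lambda f_t(0)=0$. On any bounded set and for small $t$,
$$
P_\lambda f_t(d)=w_t(d):=t^{-1}\big(P(\xi+td)-x\big),\qquad\nabla e_\lambda f_t(d)=\lambda^{-1}\big(d-w_t(d)\big).
$$
If $f_t$ epi-converges, then $e_\lambda f_t$ converges pointwise \cite[Theorem~7.33]{rw}. The gradients are equi-Lipschitz, so they converge too, and $P$ is directionally differentiable. If the epi-limit is a form $q$, then $w_t(d)\to W_qd$, and the Lipschitz mapping $P$ has derivative $W_q$ at $\xi$.

Conversely, let $W=\nabla P(\xi)$ exist. It is symmetric and positive-semidefinite, and $e_\lambda f_t(d)\to\theta(d):=\frac1{2\lambda}\la d,d-Wd\ra$. The function $q(w):=\sup_d\{\theta(d)-\frac1{2\lambda}\|w-d\|^2\}$ is a form with domain $\rge W$. We have $f_t(w)\ge e_\lambda f_t(d)-\frac1{2\lambda}\|w-d\|^2$ for all $w$ and $d$, so the lower epi-limit of $f_t$ is at least $q$. Equality holds at $w=w_t(d)\to Wd$, so the upper epi-limit is at most $q$.
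\end{proof}

For $f$ prox-regular at $\bar x$ for $\bar v$, the two lemmas with $Y=\{\bar v\}$ give
\begin{equation}\label{eq:bundle}
\big\{W_q\;\big|\;q\in\qua f(\bar x|\bar v)\big\}=\big\{\lim\nabla P_\lambda f(\xi_k)\;\big|\;\xi_k\to\bar x+\lambda\bar v\big\}.
\end{equation}

We now collect the classical facts used below. A mapping is {\em discrete} if each of its fibers consists of isolated points. Assertion (i) follows from the area formula \cite{eg}, and (ii) and (iii) are in \cite{resh}. Assertion (iv) is the theorem of \cite{cer,vai} with its standard consequences \cite[Section~I.4]{rick}.

\begin{Theorem}\label{thm:classical}
Let $N$ be a Lipschitz mapping from an open ball of $\R^n$ into $\R^n$.
\begin{itemize}
\item[\bf(i)] $N$ maps null sets, and also the set where $\nabla N$ exists and is singular, to null sets.
\item[\bf(ii)] We have $\int(\cof\nabla N)\nabla\psi=0$ for every compactly supported Lipschitz function $\psi$. If equi-Lipschitz mappings $N_k$ converge uniformly to $N$, then $\det\nabla N_k\to\det\nabla N$ in the sense of distributions.
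\item[\bf(iii)] If $\det\nabla N\ge c>0$ almost everywhere, then $N$ is open and discrete.
\item[\bf(iv)] If $N$ is open and discrete, its local degree is nonzero and has the same sign at all points. The set where $N$ is locally injective is connected, and it is exactly the set where the local degree is $\pm1$.
\end{itemize}
\end{Theorem}

\section{Reduced Determinants of Generalized Quadratic Forms}\label{sec:det}

This section introduces the convexification used in the calculus and prepares two limiting procedures.

\begin{Definition}\rm
The {\em reduced determinant} of $q=\frac12q_Q+\delta_L$ is the polynomial
$$
\chi_q(M):=\det\big(Z^*(M+Q)Z\big),\qquad M\in\R^{n\times n},
$$
with $\chi_q:=1$ if $L=\{0\}$. The {\em determinantal hull} $\dhull K$ of a set $K$ of forms consists of the forms $q$ such that $\chi_q=\sum_i\alpha_i\chi_{q_i}$ for finitely many $q_i\in K$ and $\alpha_i>0$. The set $K$ is {\em coherently oriented for $M$} if the numbers $\chi_q(M)$, $q\in K$, are all positive or all negative.
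\end{Definition}

Clearly $\dhull\dhull K=\dhull K$, and $K$ is coherently oriented for $M$ if and only if $\dhull K$ is. Each $\chi_q$ lies in the span of the minors of $M$, including the constant $1$, so $\binom{2n}n$ terms always suffice. For finite-valued forms, $\dhull K$ is the polyconvex hull of the corresponding matrices. It can be much smaller than the convex hull: if $Q_1-Q_2$ has rank at least two, the set $\{\frac12q_{Q_1},\frac12q_{Q_2}\}$ is its own determinantal hull.

Put $D_W(M):=\det(\lambda MW+I-W)$. For $W=W_q$, the matrix $\lambda MW+I-W$ is block triangular with respect to $L\oplus L^\perp$, which gives
\begin{equation}\label{eq:D}
D_{W_q}=\frac{\lambda^{\dim L}}{\det(I+\lambda Z^*QZ)}\,\chi_q .
\end{equation}
Thus $D_{W_q}$ is a positive multiple of $\chi_q$ that depends continuously on $q\in\cG_r$.

Let $\mathbb B$ be the open unit ball. A continuous function $\Psi$ on the symmetric matrices is {\em quasiconvex} if
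$$
|\mathbb B|\,\Psi(W)\le\int_{\mathbb B}\Psi(W+\nabla^2\psi)\quad\text{for all symmetric }W\text{ and all }\psi\in\cC_c^\infty(\mathbb B).
$$
By mollification, the inequality extends to compactly supported $\psi$ of class $\cC^{1,1}$. We use two families of such functions.
\begin{itemize}
\item Linear combinations of minors are quasiconvex \cite{ball}. By the Cauchy--Binet formula, this covers $W\mapsto\ell(D_W)$ for every linear functional $\ell$ on polynomials.
\item Put $\sigma_l(X):=|\det X|$ if $X$ has exactly $l$ negative eigenvalues, and $\sigma_l(X):=0$ otherwise. \v Sver\'ak \cite{sverak} proved that $\sigma_l$ is quasiconvex. Hence so is $W\mapsto\sigma_l(I-W)$.
\end{itemize}
The next lemma is the usual cutoff argument for quasiconvex integrands.

\begin{Lemma}\label{lem:qc}
Let $\cC$ be a compact set of symmetric matrices. Let $R_j:\mathbb B\to\R^n$ be Lipschitz gradient mappings with $\nabla R_j\in\cC$ almost everywhere, converging uniformly to a linear mapping $W$. Then $\Psi(W)\le\max_\cC\Psi$ for every quasiconvex $\Psi$.
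\end{Lemma}
\begin{proof}
Write $R_j-W=\nabla\psi_j$ with $\psi_j(0)=0$. Then $\psi_j\to0$ in $\cC^1$, and the Hessians are uniformly bounded. Fix $s\in(0,1)$ and $\vartheta\in\cC_c^\infty(\mathbb B)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $s\mathbb B$. We have $\nabla^2(\vartheta\psi_j)-\vartheta\nabla^2\psi_j\to0$ uniformly. Testing quasiconvexity with $\vartheta\psi_j$ for large $j$ gives $\Psi(W)\le s^n\max_\cC\Psi+(1-s^n)C$, with $C$ independent of $s$. Let $s\uparrow1$.
\end{proof}

Composition with a matrix is not continuous under epi-convergence, and the following lemma measures the discontinuity. Call a form $q$ on $\R^m$ {\em transversal} to $A\in\R^{m\times n}$ if $\dom q+\rge A=\R^m$.

\begin{Lemma}\label{lem:defect}
Let $q_k\to q$ in $\cG_r$ and $A_k\to A$, and let $q_k\circ A_k$ epi-converge to $p$. Then $p\ge q\circ A$, and $p=q\circ A<\infty$ on a subspace of $\R^n$ of codimension at most $\codim\dom q$. If $q$ is transversal to $A$, then $p=q\circ A$, and $q_k$ is transversal to $A_k$ for large $k$.
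\end{Lemma}
\begin{proof}
If $w_k\to w$, then $\liminf q_k(A_kw_k)\ge q(Aw)$. Hence $p\ge q\circ A$.

The matrix $W_q$ is invertible on $L:=\dom q$, so we can define $J_k:=W_{q_k}(W_q|_L)^{-1}:L\to\dom q_k$. If $e_k\to e$ in $L$, then $J_ke_k\to e$, and $q_k(J_ke_k)\to q(e)$ by \eqref{eq:W}. The subspaces
$$
E_k:=\{(w,e)\in\R^n\times L\mid A_kw=J_ke\}
$$
have dimension at least $n-\codim L$. A subsequence converges to a subspace $E$ with the same bound on its dimension. On $E$ we have $e=Aw$, so $E$ projects injectively onto a subspace $E'\subset A^{-1}(L)$. For $w\in E'$, choose $(w_k,e_k)\in E_k$ tending to $(w,Aw)$. Then $p(w)\le\lim q_k(J_ke_k)=q(Aw)$.

In the transversal case $\dim A^{-1}(L)=n-\codim L$. Thus $E'=\dom(q\circ A)$ and $p=q\circ A$. Also, the linear mappings $(w,e)\mapsto A_kw-J_ke$ converge to a surjective one, so they are eventually surjective.
\end{proof}

\section{Chain and Sum Rules for Quadratic Bundles}\label{sec:chain}

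Let $f_0:\R^n\to\R$ and $F:\R^n\to\R^m$ be $\cC^2$ near $\bar x$, and let $g$ be finite at $\bar z:=F(\bar x)$. Put
$$
\varphi_u(x):=f_0(x)+g\big(F(x)+u\big),\qquad\cL(x,y):=f_0(x)+\la y,F(x)\ra,\qquad A:=\nabla F(\bar x).
$$
Fix $\bar v\in\partial\varphi_0(\bar x)$ and assume the following:
\begin{itemize}
\item[\bf(A1)] $\partial^\infty g(\bar z)\cap\ker A^*=\{0\}$.
\item[\bf(A2)] $g$ is prox-regular at $\bar z$ for every $y\in Y:=\{y\in\partial g(\bar z)\mid\nabla_x\cL(\bar x,y)=\bar v\}$.
\end{itemize}
These are the hypotheses under which Poliquin and Rockafellar \cite{pr10} proved that prox-regularity passes to compositions. By (A1) and \cite[Theorem~10.6]{rw}, the set $Y$ is nonempty and compact. The forms one expects to see in a chain rule are
$$
p_{y,q}:=\tfrac12q_{\nabla^2_{xx}\cL(\bar x,y)}+q\circ A,\qquad y\in Y,\quad q\in\qua g(\bar z|y).
$$

We shall compare two sets of forms. The first is built from the composite functions. Say that $(x_k,v_k,u_k)\to(\bar x,\bar v,0)$ {\em attentively} if also $v_k\in\partial\varphi_{u_k}(x_k)$ and $\varphi_{u_k}(x_k)\to\varphi_0(\bar x)$. The {\em parametric bundle} $\cQ$ consists of the forms that are epi-limits of $\frac12d^2\varphi_{u_k}(x_k|v_k)$ along attentive sequences of points of generalized twice differentiability. The choice $u_k=0$ shows that
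$$
\qua\varphi_0(\bar x|\bar v)\subset\cQ .
$$

The second set is built from the data. Call $(x,z,y)$ a {\em transversal triple} if $g$ is generalized twice differentiable at $z$ for $y$ and $d^2g(z|y)$ is transversal to $\nabla F(x)$. To such a triple attach the form
\begin{equation}\label{eq:triple}
p[x,z,y]:=\tfrac12q_{\nabla^2_{xx}\cL(x,y)}+\tfrac12d^2g(z|y)\circ\nabla F(x).
\end{equation}
Let $\cK$ be the set of epi-limits of $p[x_k,z_k,y_k]$ along transversal triples with
\begin{equation}\label{eq:conv}
x_k\to\bar x,\qquad z_k\to\bar z,\qquad g(z_k)\to g(\bar z),\qquad\dist(y_k,Y)\to0 .
\end{equation}

Both sets depend only on local data. We may therefore truncate $g$ as in Lemma~\ref{lem:loc}, and put $\varphi_u:=\infty$ outside a closed ball $X$ around $\bar x$ on which $f_0$ and $F$ are $\cC^2$. Apply \eqref{eq:gprox} with $z'=F(x')+u'$, and Taylor's formula to $\cL(\cdot,y)$. This yields constants $r\ge\rho$ and $C$ such that
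\begin{equation}\label{eq:key}
\varphi_{u'}(x')\ge\varphi_u(x)+\la v,x'-x\ra-\tfrac r2\|x'-x\|^2-C\|u'-u\|\qquad(x'\in\R^n,\ \|u'-u\|\le1)
\end{equation}
whenever $x\in X$, $(z,y)\in\Gamma$, $u=z-F(x)$, and $v=\nabla_x\cL(x,y)$. Since $d^2g(z|y)\ge-\rho\|\cdot\|^2$ on $\Gamma$, we can enlarge $r$ so that the forms \eqref{eq:triple} at such points lie in $\cG_r$.

Fix $\lambda>0$ with $\lambda r\le\frac12$ and put $\bar\xi:=\bar x+\lambda\bar v$. On $(\operatorname{int}X)\times O$ define the Lipschitz mapping
$$
\Phi(x,\zeta):=\big(x+\lambda\nabla_x\cL(x,y(\zeta)),\;z(\zeta)-F(x)\big)\in\R^n\times\R^m .
$$
We identify $(x,\zeta)$ with the triple $(x,z(\zeta),y(\zeta))$. By \eqref{eq:key} with $u'=u$,
\begin{equation}\label{eq:inverse}
\Phi(x,\zeta)=(\xi,u)\quad\Longrightarrow\quad P_\lambda\varphi_u(\xi)=\{x\}.
\end{equation}

\begin{Lemma}\label{lem:P}
Under {\rm(A1)} and {\rm(A2)} the following hold.
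\begin{itemize}
\item[\bf(i)] If $(x_k,v_k,u_k)\to(\bar x,\bar v,0)$ attentively, then $(x_k+\lambda v_k,u_k)=\Phi(x_k,\zeta_k)$ for large $k$, with triples satisfying \eqref{eq:conv}.
\item[\bf(ii)] Every sequence $(\xi_k,u_k)\to(\bar\xi,0)$ eventually has the form $(x_k+\lambda v_k,u_k)$ as in {\rm(i)}.
\item[\bf(iii)] Near $(\bar\xi,0)$, the mapping $P(\xi,u):=P_\lambda\varphi_u(\xi)$ is single-valued, and for some constant $C'$
\begin{equation}\label{eq:holder}
\|P(\xi,u)-P(\xi',u')\|\le2\|\xi-\xi'\|+C'\|u-u'\|^{1/2}.
\end{equation}
\end{itemize}
\end{Lemma}
\begin{proof}
{\bf(i)} Put $z_k:=F(x_k)+u_k$, so that $z_k\to\bar z$ and $g(z_k)\to g(\bar z)$. Both $\partial g$ and $\partial^\infty g$ are outer semicontinuous along such sequences. Hence (A1) holds at $(x_k,z_k)$ for large $k$, and \cite[Theorem~10.6]{rw} gives $y_k\in\partial g(z_k)$ with $v_k=\nabla_x\cL(x_k,y_k)$. If $\{y_k\}$ were unbounded, a cluster point of $y_k/\|y_k\|$ would violate (A1). So it is bounded, and its cluster points lie in $Y$. Thus $(z_k,y_k)\in\Gamma$ eventually, and $\zeta_k:=z_k+\lambda y_k$ is as required.

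{\bf(ii)} By (A1) and \cite[10.16]{rw}, the mapping $u\mapsto\epi\varphi_u$ has the Aubin property at $0$ for $(\bar x,\varphi_0(\bar x))$. So there are $\tilde x_k\to\bar x$ with $\limsup\varphi_{u_k}(\tilde x_k)\le\varphi_0(\bar x)$. Choose $x_k\in P_\lambda\varphi_{u_k}(\xi_k)$. Comparison with $\tilde x_k$ and lower semicontinuity show that the cluster points of $\{x_k\}$ lie in $P_\lambda\varphi_0(\bar\xi)$, which is $\{\bar x\}$ by \eqref{eq:inverse}. The same comparison then gives $\varphi_{u_k}(x_k)\to\varphi_0(\bar x)$. Finally, $v_k:=(\xi_k-x_k)/\lambda$ belongs to $\partial\varphi_{u_k}(x_k)$ and tends to $\bar v$.

{\bf(iii)} By (i) and (ii), the range of $\Phi$ is a neighborhood of $(\bar\xi,0)$, and \eqref{eq:inverse} gives single-valuedness there. Let $x=P(\xi,u)$ and $x'=P(\xi',u')$. Adding the two corresponding inequalities \eqref{eq:key} yields
$$
(1-\lambda r)\|x-x'\|^2\le\la\xi-\xi',x-x'\ra+2\lambda C\|u-u'\|,
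$$
which implies \eqref{eq:holder}.
\end{proof}

By Lemmas~\ref{lem:diff} and~\ref{lem:P}, the set $\cQ$ lies in $\cG_r$ and
\begin{equation}\label{eq:Q}
\{W_p\mid p\in\cQ\}=\big\{\lim\nabla_\xi P(\xi_k,u_k)\;\big|\;(\xi_k,u_k)\to(\bar\xi,0)\big\}.
\end{equation}
The next lemma identifies the transversal triples as the regular points of $\Phi$, and shows that the classical chain rule holds at them.

\begin{Lemma}\label{lem:regular}
The derivative $\nabla\Phi(x,\zeta)$ exists and is invertible if and only if $(x,z,y):=(x,z(\zeta),y(\zeta))$ is a transversal triple. In that case, if $(\xi,u):=\Phi(x,\zeta)$ is near $(\bar\xi,0)$, then $\nabla_\xi P(\xi,u)$ exists and equals $W_{p[x,z,y]}$.
\end{Lemma}
\begin{proof}
The mapping $\Phi$ is differentiable at $(x,\zeta)$ exactly when $z(\cdot)$ is differentiable at $\zeta$. By Lemma~\ref{lem:diff}, this means that $g$ is generalized twice differentiable at $z$ for $y$. Assume so, and put $q:=\frac12d^2g(z|y)$, $H:=\nabla^2_{xx}\cL(x,y)$, $A_x:=\nabla F(x)$, and $p:=\frac12q_H+q\circ A_x$. Then
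$$
\nabla\Phi(x,\zeta)(w,\omega)=\big(w+\lambda(Hw+A_x^*\eta),\;e-A_xw\big),
$$
where $(e,\eta):=(W_q\omega,\lambda^{-1}(\omega-W_q\omega))$ runs bijectively over $\gph\partial q$.

Suppose that this vector equals $(d,0)$. Then $\eta\in\partial q(A_xw)$, so $Hw+A_x^*\eta\in\partial p(w)$, and hence $w=W_pd$. For $d=0$ we get $w=0$, $e=0$, and $\eta\in(\dom q)^\perp\cap\ker A_x^*$. Conversely, each such $\eta$ gives an element of the kernel. Thus invertibility is equivalent to transversality.

Let $J:=\nabla\Phi(a)$ be invertible at $a:=(x,\zeta)$. For small $d$, the continuous mapping
$$
h\mapsto h-J^{-1}\big(\Phi(a+h)-\Phi(a)-(d,0)\big)
$$
sends the closed ball of radius $2\|J^{-1}\|\,\|d\|$ into itself. By Brouwer's theorem it has a fixed point $h$. Then $\Phi(a+h)=(\xi+d,u)$ and $h=J^{-1}(d,0)+o(\|d\|)$. Now \eqref{eq:inverse} gives $P(\xi+d,u)=x+W_pd+o(\|d\|)$.
\end{proof}

We can now prove the main result. ``Definable'' means definable in an o-minimal expansion of the real field \cite{vdd}; semialgebraic data are an example.

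\begin{Theorem}[chain rule]\label{thm:chain}
Under {\rm(A1)} and {\rm(A2)}, the set $\cK$ is nonempty and compact, and the following hold.
\begin{itemize}
\item[\bf(i)] We have $\cK\subset\cQ\subset\dhull\cK$. In particular,
$$
\qua(f_0+g\circ F)(\bar x|\bar v)\subset\dhull\cQ=\dhull\cK .
$$
\item[\bf(ii)] Let $p\in\cQ$, and let $S$ be a symmetric matrix. If $p+\frac12q_S$ is nondegenerate of index $l$, then so is $p'+\frac12q_S$ for some $p'\in\cK$.
\item[\bf(iii)] If $f_0$, $F$, and $g$ are definable in the same structure, then $\cQ=\cK$.
\item[\bf(iv)] For each $p\in\cK$ there are $y\in Y$ and $q\in\qua g(\bar z|y)$ such that
$$
p\ge p_{y,q},\quad\text{and}\quad p=p_{y,q}<\infty\ \text{ on a subspace of codimension at most }\codim\dom q .
$$
If this $q$ is transversal to $A$, then $p=p_{y,q}$. Conversely, $p_{y,q}\in\cK$ whenever $y\in Y$ and $q\in\qua g(\bar z|y)$ is transversal to $A$.
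\end{itemize}
\end{Theorem}
\begin{proof}
Being a set of limits in the compact space $\cG_r$, the set $\cK$ is compact. Triples satisfying \eqref{eq:conv} are mapped by $\Phi$ to points tending to $(\bar\xi,0)$. So Lemma~\ref{lem:regular} and \eqref{eq:Q} give $\cK\subset\cQ$.

{\em Step 1: almost all parameters.} Apply Rademacher's theorem and Theorem~\ref{thm:classical}(i) to $\Phi$. By Lemma~\ref{lem:regular}, for almost every $(\xi,u)$ all points of $\Phi^{-1}(\xi,u)$ are transversal triples. If such values tend to $(\bar\xi,0)$, Lemma~\ref{lem:P} supplies preimages satisfying \eqref{eq:conv}. By Lemma~\ref{lem:regular}, the matrices $\nabla_\xi P$ at these values exist and cluster only in
$$
\mathcal W:=\{W_p\mid p\in\cK\}.
$$
In particular, $\cK\ne\emptyset$. Let $\cC$ be any compact neighborhood of $\mathcal W$ in the symmetric matrices. Then $\nabla_\xi P\in\cC$ almost everywhere on some open neighborhood $\Xi\times U$ of $(\bar\xi,0)$. Call $u\in U$ {\em good} if $\nabla_\xi P(\xi,u)\in\cC$ for almost all $\xi\in\Xi$. By Fubini's theorem, almost every $u\in U$ is good.

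{\em Step 2: all parameters.} Take any $(\xi,u)\in\Xi\times U$ at which $W:=\nabla_\xi P(\xi,u)$ exists. Choose $b\in\R^m$ such that $u+j^{-3}b$ is good for all large integers $j$; almost every $b$ will do. For small $t>0$ put
$$
R_t(d):=t^{-1}\big[P(\xi+td,u+t^3b)-P(\xi,u)\big],\qquad d\in\mathbb B .
$$
These are Lipschitz gradient mappings, and $\nabla R_{1/j}\in\cC$ almost everywhere for large $j$. By \eqref{eq:holder}, replacing $u+t^3b$ by $u$ changes $R_t$ by $O(t^{1/2})$. Hence $R_t\to W$ uniformly. Lemma~\ref{lem:qc} gives $\Psi(W)\le\max_\cC\Psi$ for every quasiconvex $\Psi$. Passing to the limit in \eqref{eq:Q} and then shrinking $\cC$ to $\mathcal W$, we obtain
\begin{equation}\label{eq:qc}
\Psi(W_p)\le\max_{p'\in\cK}\Psi(W_{p'})\quad\text{for all }p\in\cQ\text{ and all quasiconvex }\Psi .
\end{equation}

{\bf(i)} Use \eqref{eq:qc} with $\Psi(W)=\ell(D_W)$ for all linear functionals $\ell$. By separation in a finite-dimensional space, $D_{W_p}$ lies in the convex hull of the compact set $\{D_{W_{p'}}\mid p'\in\cK\}$. By \eqref{eq:D}, this gives $p\in\dhull\cK$.

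{\bf(ii)} Adding $\frac12q_S(\cdot-\bar x)$ to $f_0$ preserves $Y$ and adds $\frac12q_S$ to all elements of $\cQ$ and $\cK$. So we may assume $S=0$. Then $\sigma_l(I-W_p)>0$, and \eqref{eq:qc} gives $p'\in\cK$ with $\sigma_l(I-W_{p'})>0$.

{\bf(iii)} Now $P$ is definable. Return to Step~2, and fix $d$ such that $\nabla R_{1/j}(d)$ exists and lies in $\cC$ for all large $j$. The mapping $t\mapsto\nabla R_t(d)$ is definable and bounded, and its domain accumulates at $0$. By the monotonicity theorem \cite[Chapter~3]{vdd}, it has a limit as $t\downarrow0$. Thus $\nabla R_{1/j}$ converges boundedly almost everywhere to a mapping with values in $\cC$. It also converges to the constant $W$ in the sense of distributions, so $W\in\cC$. Since $\cC$ was arbitrary, \eqref{eq:Q} gives $\cQ\subset\cK$.

{\bf(iv)} Let $p$ be the limit of $p[x_k,z_k,y_k]$ as in \eqref{eq:conv}. Along a subsequence, $y_k\to y\in Y$ and $q_k:=\frac12d^2g(z_k|y_k)\to q$ in $\cG_r$. Then $q\in\qua g(\bar z|y)$. The Hessian terms in \eqref{eq:triple} converge uniformly on bounded sets, so Lemma~\ref{lem:defect} with $A_k=\nabla F(x_k)$ gives the first two claims.

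For the converse, take a sequence $(z_k,y_k)$ that generates $q$, and put $x_k:=\bar x$. By Lemma~\ref{lem:defect}, these triples are eventually transversal, and every cluster point of their forms equals $p_{y,q}$.
\end{proof}

If all $q\in\qua g(\bar z|y)$, $y\in Y$, are transversal to $A$, then $\cK$ is exactly the set of expected forms $p_{y,q}$. For convex $g$, this condition is equivalent to the second-order qualification condition of \cite{mr}; see \cite[Theorem~3.1]{go26}. In general, the subspace in (iv) has codimension at most $\codim(\dom q+\rge A)$ inside $\dom p_{y,q}$. So the rank of the correction is bounded by the failure of transversality.

\begin{Corollary}[sum rule]\label{cor:sum}
Let $f_1,f_2$ be finite at $\bar x$ with $\partial^\infty f_1(\bar x)\cap(-\partial^\infty f_2(\bar x))=\{0\}$, and let $\bar v\in\partial(f_1+f_2)(\bar x)$. Suppose that $f_i$ is prox-regular at $\bar x$ for $v_i$ whenever $v_i\in\partial f_i(\bar x)$, $i=1,2$, and $v_1+v_2=\bar v$. Let $\mathcal S$ consist of the forms $p$ such that, for some such $v_1,v_2$ and some $q_i\in\qua f_i(\bar x|v_i)$, we have $p\ge q_1+q_2$, with $p=q_1+q_2<\infty$ on a subspace of codimension at most $\codim\dom q_1+\codim\dom q_2$. Then
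$$
\qua(f_1+f_2)(\bar x|\bar v)\subset\dhull\mathcal S .
$$
If $\dom q_1+\dom q_2=\R^n$ for all such pairs, then $\mathcal S$ consists of the sums $q_1+q_2$. If $f_1$ and $f_2$ are definable in the same structure, the hull can be omitted.
\end{Corollary}
\begin{proof}
Take $f_0=0$, $F(x)=(x,x)$, and $g(z_1,z_2)=f_1(z_1)+f_2(z_2)$. By lower semicontinuity, the values of $g$ converge to $g(\bar x,\bar x)$ exactly when those of both summands converge. Together with \cite[Proposition~10.5]{rw}, this gives (A1) and (A2). The proximal mapping of $g$ acts separately on the two variables. So by \eqref{eq:bundle}, the bundle of $g$ consists of the forms $q_1(e_1)+q_2(e_2)$. Such a form is transversal to $A$ exactly when $\dom q_1+\dom q_2=\R^n$. Apply Theorem~\ref{thm:chain}.
\end{proof}

The next two examples show that neither the hull nor the correction in (iv) can be left out.

\begin{Example}\label{ex:hull}
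There is a convex function $g$ of class $\cC^{1,1}$ on $\R^2$ with the following property. For $Aw:=(w,0)$, the only element of $\qua(g\circ A)(0|0)$ is not of the form $q\circ A$ with $q\in\qua g(0|0)$.
\end{Example}
\begin{proof}
Let $\beta$ be the $2$-periodic $\cC^{1,1}$ function of mean zero with $\beta''=\frac32$ on $(0,\frac12)$ and $\beta''=-\frac12$ on $(\frac12,2)$. Let $\tau:[1,2]\to[\frac12,1]$ be smooth, equal to $1$ near $1$ and to $\frac12$ near $2$. Put
$$
\gamma(s,t):=\beta(s)+\beta\big(s-\tau(t)\big),\qquad1\le t\le2 .
$$
Modulo $2$, we have $\gamma_{ss}=1$ on $(0,\frac12)\cup(\tau(t),\tau(t)+\frac12)$ and $\gamma_{ss}=-1$ outside the closure of this set. The periodic functions $\gamma(s,1)$ and $\frac14\gamma(2s,2)$ have mean zero and the same second derivative, so they agree.

Extend $\gamma$ to $t>0$ by the rule $\gamma(s,t)=\frac14\gamma(2s,2t)$, then evenly in $t$, and put $\gamma(s,0):=0$. Off the axis $t=0$, the gradient is locally Lipschitz with a uniform constant, and $|\gamma|\le Ct^2$, $\|\nabla\gamma\|\le C|t|$. So $\nabla\gamma$ is Lipschitz on $\R^2$.

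If $\nabla\gamma$ were differentiable at $(s_0,0)$, we would have $\gamma_s(s,t)=\alpha t+o(|s-s_0|+|t|)$ for some $\alpha$. This is impossible, since $\gamma_s(\cdot,2^{-j})$ has slopes $\pm1$ on consecutive intervals of length $2^{-j-1}$. Hence $\gamma_{ss}=\pm1$ at every point of twice differentiability.

Take $c$ so large that $g:=\gamma+\frac c2\|\cdot\|^2$ is convex. For $\cC^{1,1}$ functions, generalized and classical twice differentiability agree \cite[Theorem~4.5]{kmpv}. So every $q\in\qua g(0|0)$ is finite-valued and satisfies $q(Aw)=\frac12(c\pm1)w^2$, whereas $g(Aw)=\frac c2w^2$.
\end{proof}

\begin{Example}\label{ex:defect}
Let $f_1$ and $f_2$ be the indicator functions of $\{x_3\le0\}$ and $\{x_3\le x_1x_2^2\}$ in $\R^3$, and let $\bar x=0$, $\bar v=e_3$. All the sums $q_1+q_2$ in Corollary~{\rm\ref{cor:sum}} equal $\delta_{e_3^\perp}$, but $\delta_{\R e_2}\in\qua(f_1+f_2)(0|e_3)$. Thus the bound on the codimension is attained.
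\end{Example}
\begin{proof}
Both boundaries are smooth, with tangent plane $e_3^\perp$ and zero curvature at the origin. So $\qua f_i(0|te_3)$ is $\{\delta_{e_3^\perp}\}$ for $t>0$ and $\{0,\delta_{e_3^\perp}\}$ for $t=0$. This gives the first claim. At $(0,s,0)$ with $s\ne0$, the boundaries cross transversally along the line $\R e_2$. By Lemmas~\ref{lem:regular} and~\ref{lem:diff}, for small $s$ the sum is generalized twice differentiable there for $\frac12e_3+\frac12(e_3-s^2e_1)$, with the form $\delta_{\R e_2}$. Let $s\to0$.
\end{proof}

\section{The Aubin Property via Quadratic Bundles}\label{sec:aubin}

Let $f$ be prox-regular at $\bar x$ for $\bar v$. Apply Lemma~\ref{lem:loc} to $f$ with $Y=\{\bar v\}$, and let $T$ be the mapping with graph $\Gamma$. It is an $f$-attentive localization of $\partial f$. If $f$ is subdifferentially continuous, for instance convex, the graphs of $T$ and $\partial f$ agree near $(\bar x,\bar v)$. Put
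$$
P:=P_\lambda f,\qquad V:=\lambda^{-1}(I-P)=\nabla e_\lambda f,\qquad\bar\xi:=\bar x+\lambda\bar v .
$$
The {\em second-order subdifferential} is $\partial^2f(\bar x|\bar v)(w):=\{a\mid(a,-w)\in N_\Gamma(\bar x,\bar v)\}$, where $N_\Gamma$ is the limiting normal cone. We first bound this dual object by the quadratic bundle.

\begin{Theorem}\label{thm:dual}
Let $a\in\partial^2f(\bar x|\bar v)(w)$ with $w\ne0$. Then there are $q_1,\dots,q_s\in\qua f(\bar x|\bar v)$ and $\alpha_1,\dots,\alpha_s>0$, with $s\ge1$, such that
$$
\sum_i\alpha_i\chi_{q_i}(M)=0\quad\text{for every }M\in\R^{n\times n}\text{ with }M^*w+a=0 .
$$
\end{Theorem}
\begin{proof}
Choose regular normals $(a_j,-w_j)\to(a,-w)$ to $\Gamma$ at points $(P(\xi_j),V(\xi_j))$ with $\xi_j\to\bar\xi$. Since $P$ and $V$ are Lipschitz, the function
$$
h_j(\xi):=\la w_j,V(\xi)\ra-\la a_j,P(\xi)\ra+j^{-1}\|\xi-\xi_j\|
$$
has a strict local minimum at $\xi_j$. Take a ball $B_j$ around $\xi_j$ of radius at most $1/j$ and a level $t_j$ with $h_j(\xi_j)<t_j<\min_{\partial B_j}h_j$. Put $U_j:=B_j\cap\{h_j<t_j\}$. The function equal to $t_j-h_j$ on $U_j$ and to $0$ elsewhere is Lipschitz and compactly supported.

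Let $M^*w+a=0$ and $N:=MP+V$. Theorem~\ref{thm:classical}(ii) gives $\int_{U_j}(\cof\nabla N)\nabla h_j=0$. Almost everywhere on $U_j$ we have $\nabla h_j=(\nabla N)^*w+o(1)$, uniformly as $j\to\infty$. Since $(\cof\nabla N)(\nabla N)^*=(\det\nabla N)I$ and $w\ne0$, it follows that
$$
\pi_j(M):=|U_j|^{-1}\int_{U_j}D_{\nabla P(\xi)}(M)\,d\xi\longrightarrow0 .
$$
The polynomials $\pi_j$ form a bounded sequence in a finite-dimensional space. By \eqref{eq:bundle}, any cluster point lies in the convex hull of $\{D_{W_q}\mid q\in\qua f(\bar x|\bar v)\}$. It vanishes at every $M$ with $M^*w+a=0$, and \eqref{eq:D} completes the proof.
\end{proof}

Let $G:\R^n\to\R^n$ be $\cC^1$ near $\bar x$, and put $M:=\nabla G(\bar x)$ and $\bar b:=G(\bar x)+\bar v$. Consider the solution mapping
$$
\Sigma(b):=\{x\mid b\in G(x)+T(x)\}.
$$
Let $\lip\Sigma$ be the infimum of the constants in its Aubin property around $(\bar b,\bar x)$, so that $\lip\Sigma<\infty$ exactly when this property holds. The Mordukhovich criterion \cite[Theorems~9.40 and~9.43]{rw} states that
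\begin{equation}\label{eq:mord}
\lip\Sigma=\sup\big\{\|w\|\;\big|\;a\in\partial^2f(\bar x|\bar v)(w),\ \|M^*w+a\|\le1\big\}.
\end{equation}
For a form $q$, let $\kappa_q(M)$ be the norm of the inverse of $Z^*(M+Q)Z$. We set $\kappa_q(M):=\infty$ if $\chi_q(M)=0$, and $\kappa_q(M):=0$ if $L=\{0\}$. When finite, it equals $\lambda\|W_q(\lambda MW_q+I-W_q)^{-1}\|$, so it is continuous in $(q,M)$ there.

\begin{Theorem}\label{thm:aubin}
Consider the following assertions:
\begin{itemize}
\item[\bf(i)] $\qua f(\bar x|\bar v)$ is coherently oriented for $M$.
\item[\bf(ii)] $\lip\Sigma<\infty$, and $x$ is isolated in $\Sigma(b)$ for all $(b,x)\in\gph\Sigma$ near $(\bar b,\bar x)$.
\item[\bf(iii)] $\lip\Sigma<\infty$.
\end{itemize}
Assertions {\rm(i)} and {\rm(ii)} are equivalent. They are equivalent to {\rm(iii)} if $f$ is twice epi-differentiable at all points of $\Gamma$ near $(\bar x,\bar v)$. Under {\rm(i)} we have
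\begin{equation}\label{eq:modulus}
\lip\Sigma=\max\big\{\kappa_q(M)\;\big|\;q\in\qua f(\bar x|\bar v)\big\}.
\end{equation}
Under {\rm(i)} there is also an integer $\nu\ge1$ such that the number of solutions near $\bar x$ is at most $\nu$ for all $b$ near $\bar b$, and equals $\nu$ for almost all of them. If $M$ is symmetric, {\rm(i)} holds exactly when the forms $q+\frac12q_M$, $q\in\qua f(\bar x|\bar v)$, are nondegenerate and all have the same index.
\end{Theorem}
\begin{proof}
Put $N:=G\circ P+V$. The mapping $\xi\mapsto(N(\xi),P(\xi))$ is locally bi-Lipschitz onto $\gph\Sigma$, with inverse $(b,x)\mapsto x+\lambda(b-G(x))$. So isolatedness of solutions means that $N$ is discrete near $\bar\xi$, and (iii) implies that $N$ is open at a linear rate near $\bar\xi$. By \eqref{eq:bundle}, the limits of $\lambda\nabla N$ at $\bar\xi$, taken along points of differentiability of $P$, are the matrices
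\begin{equation}\label{eq:limits}
\lambda MW_q+I-W_q,\qquad q\in\qua f(\bar x|\bar v).
\end{equation}

{\em A lower bound.} Where $P$ is differentiable, the tangent cone to $\Gamma$ is the subspace $\gph\partial q$ for the corresponding form $q$. Its orthogonal complement is $\{(a,-w)\mid a\in\partial q(w)\}$. Passing to limits gives the known inclusion $\gph\partial q\subset\gph\partial^2f(\bar x|\bar v)$ for all $q$ in the bundle \cite{go22}. Since $\partial q(w)=Qw+L^\perp$ for $w\in L$, formula \eqref{eq:mord} shows that
\begin{equation}\label{eq:lower}
\lip\Sigma\ge\kappa:=\sup\big\{\kappa_q(M)\;\big|\;q\in\qua f(\bar x|\bar v)\big\}.
\end{equation}

{\bf(i)$\Longrightarrow$(ii).} By compactness, $\kappa$ is finite and attained. Suppose that $a\in\partial^2f(\bar x|\bar v)(w)$ and $\kappa\|M^*w+a\|<\|w\|$. The matrix $E:=-w(M^*w+a)^*/\|w\|^2$ satisfies $\kappa\|E\|<1$ and $(M+E)^*w+a=0$. The first property gives $\chi_q(M+tE)\ne0$ for $t\in[0,1]$ and all $q$ in the bundle. So the bundle is coherently oriented for $M+E$, contrary to Theorem~\ref{thm:dual}. Hence $\lip\Sigma\le\kappa$, which proves \eqref{eq:modulus}.

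By \eqref{eq:limits} and \eqref{eq:D}, almost everywhere near $\bar\xi$ the determinant of $\nabla N$ has one sign and is bounded away from zero. Theorem~\ref{thm:classical}(iii), after a reflection if necessary, shows that $N$ is open and discrete there.

Take a small closed ball around $\bar\xi$ containing no other point of $N^{-1}(\bar b)$, and let $\nu$ be the absolute value of the local degree at $\bar\xi$. For almost every $b$ near $\bar b$, all preimages in this ball are points of differentiability with Jacobians of one sign. So there are exactly $\nu$ of them. By openness, no nearby $b$ has more.

{\bf(ii)$\Longrightarrow$(i).} By \eqref{eq:lower}, the matrices \eqref{eq:limits} are invertible. So is $\nabla N(\xi)$ at all points of differentiability of $P$ near $\bar\xi$, and there the local degree of $N$ is the sign of $\det\nabla N(\xi)$. This sign is constant by Theorem~\ref{thm:classical}(iv). Passing to the limits \eqref{eq:limits} gives (i).

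{\bf(iii)$\Longrightarrow$(ii) under twice epi-differentiability.} This step is Fusek's theorem \cite{fusek}. Fix $\xi$ near $\bar\xi$. By Lemma~\ref{lem:diff}, the directional derivative $h:=N'(\xi;\cdot)$ exists. It is Lipschitz and positively homogeneous. As a locally uniform limit of rescalings of $N$, it maps each closed ball with center $d$ and radius $t$ onto a set containing $B(h(d),ct)$, for a fixed $c>0$.

Suppose that $h(d)=0$ with $\|d\|=1$. For $e\perp d$ and $|s|,\|e\|\le t\le\frac12$, homogeneity gives
$$
h(d+sd+e)=(1+s)\,h\Big(d+\frac e{1+s}\Big)=h\Big(d+\frac e{1+s}\Big)+O(t^2).
$$
So the image of the ball of radius $t$ around $d$ lies within $O(t^2)$ of the image of an $(n-1)$-dimensional disc of radius $2t$. Covering this disc by $O(t^{1-n})$ balls of radius $t^2$, we see that the former image has measure $O(t^{n+1})$. It cannot contain a ball of radius $ct$ for small $t$. Thus $h$ vanishes only at $0$, and $\xi$ is isolated in its fiber.

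{\em The index.} Let $M$ be symmetric. Nondegenerate forms of the same index have determinants of the same sign, which gives one direction. The other is a case of the theorem of Guerra and Tione \cite{gt}, and we include a proof. Assume (i). By the sum rule \cite[Theorem~6.6]{kmpv}, we may replace $f$ by $f+\frac12q_M(\cdot-\bar x)$ and $G$ by $0$. Then $N=\nabla e_\lambda f$ is open and discrete on a small ball around $\bar\xi$. Let $\Omega$ be the connected set where it is locally injective.

For $\xi\in\Omega$, consider the negative gradient flow of $e_\lambda f-\la N(\xi),\cdot\ra$. A closed ball on which $N$ is injective is an isolating neighborhood of $\{\xi\}$ for every $\xi$ in its interior. By continuation \cite{conley}, the Conley index of $\{\xi\}$ is locally constant in $\xi$, and hence constant on $\Omega$.

Now let $\nabla N(\xi)$ exist. It is invertible, so $\xi\in\Omega$ by Theorem~\ref{thm:classical}(iv). The linear homotopy from the above function to its Taylor polynomial of order two has no critical point other than $\xi$ in a small ball. So the Conley index of $\{\xi\}$ is a pointed sphere whose dimension is the number of negative eigenvalues of $\nabla N(\xi)$. This number is therefore constant, and \eqref{eq:limits} finishes the proof.
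\end{proof}

Combining Theorems~\ref{thm:chain} and~\ref{thm:aubin} gives a criterion for composite systems in terms of their data, with no nondegeneracy assumption. Return to the setting of Section~\ref{sec:chain}. By Lemma~\ref{lem:P}(i) and \eqref{eq:key}, the function $\varphi_u$ is prox-regular at $x$ for $v$ whenever $(x,v,u)$ is attentively near $(\bar x,\bar v,0)$. Let $\ell(x,v,u)$ be the value of $\lip\Sigma$ for $f=\varphi_u$ and the reference pair $(x,v)$. Let $\bar\ell$ be its upper limit under attentive convergence to $(\bar x,\bar v,0)$.

\begin{Corollary}\label{cor:composite}
Assume {\rm(A1)} and {\rm(A2)}. If $\cK$ is coherently oriented for $M=\nabla G(\bar x)$, then
$$
\bar\ell=\max_{p\in\cK}\kappa_p(M)<\infty .
$$
Conversely, suppose that $\bar\ell<\infty$ and that $\varphi_u$ is twice epi-differentiable at $x$ for $v$ at all attentively nearby $(x,v,u)$. Then $\cK$ is coherently oriented for $M$.
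\end{Corollary}
\begin{proof}
By Theorem~\ref{thm:chain}(i), the sets $\cK$ and $\cQ$ are coherently oriented for the same matrices. Suppose that $M$ is one of them. For either set, $1/\max_p\kappa_p(M)$ is the radius of the largest open ball around $M$ on which coherent orientation persists. So the two maxima agree. By \eqref{eq:Q}, the set $\cQ$ is the outer limit of the bundles $\qua\varphi_u(x|v)$. These are therefore eventually coherently oriented for $\nabla G(x)$, and \eqref{eq:modulus} gives the formula.

For the converse, put $N_u(\xi):=G(P(\xi,u))+\lambda^{-1}(\xi-P(\xi,u))$ for $(\xi,u)$ in a product $\Xi\times U$ of small balls around $(\bar\xi,0)$. Since $\bar\ell<\infty$, the mappings $N_u$ are open at a uniform linear rate. Hence $|\det\nabla N_u|\ge c>0$ wherever $\nabla_\xi P$ exists. By Theorem~\ref{thm:aubin}, the sign of this determinant is locally constant in $\xi$, so it has one value $s(u)$ on $\Xi$.

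Fix a nonzero function $\psi\ge0$ in $\cC_c^\infty(\Xi)$. The integral $\int\psi\det\nabla N_u$ has the sign $s(u)$, and it is continuous in $u$ by \eqref{eq:holder} and Theorem~\ref{thm:classical}(ii). Thus $s$ is constant. By \eqref{eq:Q}, the set $\cQ\supset\cK$ is coherently oriented for $M$.
\end{proof}

The extra hypothesis in the converse holds when $g$ is convex piecewise linear-quadratic \cite[Theorem~13.14]{rw}, and when $g$ is the indicator function of a $\cC^2$-cone reducible convex set \cite{mms}. So the criterion is exact for nonlinear, second-order cone, and semidefinite constraints under Robinson's constraint qualification.

For twice epi-differentiable $g$, the next corollary removes both restrictions of \cite{go26} mentioned in the introduction.

\begin{Corollary}\label{cor:kkt}
Let $g$ be convex, and let $(\bar x,\bar y)\in\Sigma_{\rm KKT}(\bar v,0)$, where
$$
\Sigma_{\rm KKT}(v,u):=\big\{(x,y)\;\big|\;\nabla_x\cL(x,y)=v,\ y\in\partial g(F(x)+u)\big\}.
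$$
Suppose that $g$ is twice epi-differentiable at all points of $\gph\partial g$ near $(\bar z,\bar y)$. Then $\Sigma_{\rm KKT}$ has the Aubin property around the reference point if and only if all $q\in\qua g(\bar z|\bar y)$ are transversal to $A$ and the forms $p_{\bar y,q}$ are nondegenerate with indices of the same parity.
\end{Corollary}
\begin{proof}
Apply Theorem~\ref{thm:aubin} with $G(x,y):=(\nabla_x\cL(x,y),-F(x))$ and $f(x,y):=g^*(y)$. Twice epi-differentiability passes to the conjugate $g^*$ by \cite[Theorem~13.21]{rw}. By convexity we may use $\lambda=1$, and $P_1g^*=I-P_1g$. The determinants of the matrices \eqref{eq:limits} are then the values at $H=\nabla^2_{xx}\cL(\bar x,\bar y)$ of
$$
\Delta_q(H):=\det\begin{pmatrix}H&A^*(I-W_q)\\-A&W_q\end{pmatrix},\qquad q\in\qua g(\bar z|\bar y).
$$
For a finite-valued form $q=\frac12q_Q\ge0$, the Schur complement gives $\Delta_q(H)=\det W_q\,\det(H+A^*QA)$. Hence
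$$
\Delta_q(H)=\Delta_q(I)\,D_{W_{q\circ A}}(H)\quad\text{and}\quad\Delta_q(I)\ge0 .
$$
Both relations extend to all forms $q\ge0$, since $e_\ve q\uparrow q$ and $(e_\ve q)\circ A\uparrow q\circ A$ as $\ve\downarrow0$. The kernel computation in Lemma~\ref{lem:regular} shows that $\Delta_q(I)\ne0$ exactly when $q$ is transversal to $A$. It remains to use \eqref{eq:D} and $\chi_{q\circ A}(\nabla^2_{xx}\cL(\bar x,\bar y))=\chi_{p_{\bar y,q}}(0)$.
\end{proof}

The last example shows that the bundle does not determine $\nu$. Consequently, no condition on the quadratic bundle alone characterizes strong metric regularity for all prox-regular functions.

\begin{Example}
There are $\cC^{1,1}$ functions $f_1,f_2$ near the origin of $\R^2$ with $\qua f_1(0|0)=\qua f_2(0|0)$ such that both $(\nabla f_i)^{-1}$ have the Aubin property around $(0,0)$, but only $\nabla f_2$ is locally injective.
\end{Example}
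\begin{proof}
In polar coordinates let $f_1:=\varrho^2\cos3\theta$. Its Hessian $H(\theta)$ has determinant $-14\cos^23\theta-9\sin^23\theta<0$. Its gradient is even, and so is not locally injective at $0$.

Put $f_2(x):=\frac12\la x,H(\vartheta(x))x\ra$ with $\vartheta(x):=\log\log(1/\|x\|)$, and $f_2(0):=0$. As $x\to0$,
$$
\nabla f_2(x)=H(\vartheta(x))x+o(\|x\|),\qquad\nabla^2f_2(x)=H(\vartheta(x))+o(1).
$$
Neither function is twice differentiable at $0$, so both bundles equal $\{\frac12q_{H(\theta)}\mid\theta\in\R\}$. This set is coherently oriented for $M=0$, and Theorem~\ref{thm:aubin} gives the Aubin property. Since $\vartheta$ is constant on circles, $\nabla f_2$ has local degree $-1$ at the origin. Thus $\nu=1$ for $f_2$.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

Quadratic bundles of prox-regular functions obey chain and sum rules under the same first-order hypotheses that preserve prox-regularity. In general the rules need a correction of bounded rank and a convexification of reduced determinants. The convexification does not affect coherent orientation. For twice epi-differentiable functions, coherent orientation decides the Aubin property, and the bundle gives its exact bound.

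Two questions are not settled here. First, we do not claim that the determinantal hull is the smallest admissible one. Inequality \eqref{eq:qc} places $\cQ$ in a quasiconvex hull of $\cK$, and we do not know whether every element of that hull can occur. Second, we have not proved that the Aubin property alone forces coherent orientation for every prox-regular function. For $G=0$, this question is closely related to the conjecture of Drusvyatskiy, Mordukhovich, and Nghia \cite{dmn} that metric regularity and strong metric regularity of the subdifferential agree at local minimizers.

\end{document}
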